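# Tight Bounds for Fixed-Cost Linear and General Concave Minimization with Laminar Covering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ be a laminar family on a set $V$ of $n$ elements. We study the minimization of a monotone concave function $F$ over the vectors $x\in\mathbb R_+^V$ with $x(X)\ge d(X)$ for all $X\in\mathcal F$, where no constraint is redundant and $\mathcal F$ covers $V$. Sakashita, Makino and Fujishige gave an $\mathrm O(n\log^2 n)$ time algorithm for linear costs with fixed setup costs, and a lower bound of $2^{n/2}$ oracle calls for general costs. We determine the complexity of both cases for every individual system $(\mathcal F,d)$.

The first case takes $\Theta(n+\sum_{v:\{v\}\notin\mathcal F}\log h(v))$ arithmetic operations and comparisons, where $h(v)$ is the number of sets containing $v$. The algorithm is deterministic, while the lower bound holds for bounded-error randomized algebraic computation trees designed for the given system. The worst case is $\Theta(n\log n)$.

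In the second case, let $N$ be the product, over all $X\in\mathcal F$, of the number of parts into which $\mathcal F$ divides $X$. If $N\ge2$, then exactly $N$ deterministic oracle calls are necessary and sufficient. The worst case is $2^{n-1}$, and for suitable demands no prescribed approximation ratio saves a single call.

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $\mathcal F$ be a *laminar* family of nonempty subsets of $V$, so that any two members are disjoint or nested. For demands $d:\mathcal F\to\mathbb R_+$ and a monotone concave cost $F:\mathbb R_+^V\to\mathbb R_+$ with $F(\mathbf 0)=0$, we consider

$$
(\mathbf P)\qquad\begin{array}{lll}\text{Minimize}&F(x)\\ \text{subject to}&x(X)\ge d(X)&(X\in\mathcal F),\\ &x(v)\ge0&(v\in V),\end{array}
$$

where $x(X)=\sum_{v\in X}x(v)$.

Sakashita, Makino and Fujishige [12] introduced this problem as a common generalization of source location and edge-connectivity augmentation. They proved that separable costs have worst-case oracle complexity $\Theta(n^2)$. Two other cases were left without matching bounds. For the *fixed-cost linear* function

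$$F_3(x)=\sum_{v:\,x(v)>0}(a_vx(v)+b_v)\qquad(a_v,b_v\ge0),\tag{1}$$

they gave an $\mathrm O(n\log^2n)$ time algorithm. For general $F$, they proved a lower bound of $2^{n/2}$ oracle calls, as well as NP-hardness of approximation when $F$ is given in a functional form.

In this paper we close both gaps for each system $(\mathcal F,d)$ separately. We assume throughout that redundant constraints, and elements lying in no set, have been removed. Let $h(v)$ be the number of sets containing $v$. Let $\deg(X)$ be the number of maximal members of $\mathcal F$ properly contained in $X$, plus the number of elements of $X$ in none of them. Put

$$H=\sum_{v\in V:\,\{v\}\notin\mathcal F}\log h(v),\qquad N=\prod_{X\in\mathcal F}\deg(X).\tag{2}$$

We show that $F_3$ can be minimized in $\mathrm O(n+H)$ time. We also prove that $\Omega(n+H)$ steps are necessary in the algebraic computation tree model, even for a randomized algorithm that may err with probability $1/3$ and may preprocess $(\mathcal F,d)$ for free. Thus one algorithm is optimal for all systems simultaneously. For example, the complexity is

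- $\Theta(n\log n)$ for a chain of $n$ sets,
- $\Theta(n\log\log n)$ for a complete binary hierarchy whose minimal sets are pairs, and
- $\Theta(n)$ whenever $\mathcal F$ contains all singletons.

For general $F$, the deterministic oracle complexity is exactly $N$ whenever $N\ge2$. Its maximum $2^{n-1}$ is essentially the square of the bound in [12]. Under the Strong Exponential Time Hypothesis (SETH), the base 2 is also optimal for costs in a functional form. Table 1 lists the results.

Table 1: Earlier bounds and the bounds proved here

| | Known [12] | Each $(\mathcal F,d)$ | Worst case |
|---|---|---|---|
| $F_3$, algebraic steps | $\mathrm O(n\log^2n)$ | $\Theta(n+H)$ | $\Theta(n\log n)$ |
| General, deterministic oracle calls | at least $2^{n/2}$ | exactly $N$, if $N\ge2$ | exactly $2^{n-1}$, if $n\ge2$ |
| General, functional form | NP-hard | at most $N$ evaluations | no $(2-\varepsilon)^n$ algorithm under SETH |

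We now describe the closest earlier work and what we take from it. The chain case of $F_3$ is the lot-sizing problem of Wagner and Whitin [14], for which $\mathrm O(n\log n)$ algorithms are known [1, 5, 13]. Our algorithm uses the lower envelope recursion of [12] and the fast merging of sorted lists [4, 9]. That such merging saves a logarithmic factor in the worst case is folklore. Reaching $\mathrm O(n+H)$ requires two further rules for discarding lines.

The algebraic part of our lower bound adapts the method of Grigoriev [6] and Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [7]. We prove the version that we need in full. The new ingredient is a reduction that finds, in every system, a solution whose optimality is as hard to verify as the problem is to solve. The quantity $H$ is reminiscent of the $n\log h$ bound for convex hulls [11], and optimality for each fixed structure is called universal optimality in [8].

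Section 2 fixes the notation and the model, and Section 3 gives two applications. Section 4 treats the fixed-cost linear case and Section 5 the general case.

## 2 Definitions and Preliminaries

Logarithms are to base 2, and all constants in $\mathrm O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For $X\in\mathcal F$, let $\mathcal S(X)$ be the family of *children* of $X$, that is, the maximal members of $\mathcal F$ properly contained in $X$. As in [12], put

$$\Delta X=X\setminus\bigcup_{Z\in\mathcal S(X)}Z,\qquad \Delta d(X)=d(X)-\sum_{Z\in\mathcal S(X)}d(Z),$$

and let $h(X)$ be the number of sets $Y\in\mathcal F$ with $Y\supseteq X$. The family is given as a forest together with the sets $\Delta X$. Note that $|\mathcal F|<2n$.

A set with $\Delta d(X)\le0$ gives a redundant constraint, and such sets can be removed bottom-up in linear time. Our standing assumption is

$$\Delta d(X)>0\quad(X\in\mathcal F),\qquad \bigcup_{X\in\mathcal F}X=V.\tag{3}$$

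We write $D=\sum_{X\in\mathcal F}\Delta d(X)$. Every feasible $x$ satisfies $x(V)\ge D$.

The *parts* of $X$ are its children and the elements of $\Delta X$, so $X$ has $\deg(X)$ parts. We have $\deg(X)\ge2$ unless $|X|=1$. A *selection* $\sigma$ chooses one part $\sigma(X)$ of each $X\in\mathcal F$. There are $N$ selections.

Following the chosen parts downward from $X$, we arrive at an element $\omega_\sigma(X)\in X$, called the *winner* of $X$. Define

$$x^\sigma=\sum_{X\in\mathcal F}\Delta d(X)\,e_{\omega_\sigma(X)},$$

where $e_v$ is the unit vector of $v$. These are the path-partition solutions of [12, Theorem 5]. We need that theorem without its assumption that $F$ decomposes.

**Lemma 1** *For every monotone concave $F$, some $x^\sigma$ is an optimal solution of* $(\mathbf P)$.

**Proof.** We have $d(X)=\sum_{Y\in\mathcal F:Y\subseteq X}\Delta d(Y)$. Hence placing each amount $\Delta d(Y)$ on an arbitrary element of $Y$ gives a feasible vector. In particular, each $x^\sigma$ is feasible.

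Let $x$ be feasible, let $c\in\mathbb R_+^V$, and put $V_t=\{v\mid c(v)>t\}$. The constraints of the maximal sets inside $V_t$ give

$$c\cdot x=\int_0^\infty x(V_t)\,dt\ \ge\int_0^\infty\sum_{Y\in\mathcal F:Y\subseteq V_t}\Delta d(Y)\,dt=\sum_{Y\in\mathcal F}\Delta d(Y)\min_{v\in Y}c(v).$$

The right side equals $c\cdot x^\sigma$ if $\sigma$ always chooses a part containing a cheapest element. By the separation theorem, $x$ is therefore coordinatewise at least some convex combination of the vectors $x^\sigma$. Monotonicity and concavity give $F(x)\ge\min_\sigma F(x^\sigma)$. □

For $F_3$ we count operations on real numbers at unit cost, and we prove lower bounds for *algebraic computation trees* (see [3]). Here a step does one of the following:

- it applies one of $+,-,\times,\div$ to inputs, earlier results or arbitrary real constants;
- it branches three ways on the sign of such a value;
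- it outputs such a value.

A *randomized tree* of height $T$ is a probability distribution on finitely many trees of height at most $T$. It *solves* a problem if it is correct with probability at least $2/3$ on every input. The tree may depend on $(\mathcal F,d)$ in any way, and its only inputs are the coefficients $a_v$ and $b_v$.

## 3 Applications of Our Bounds

In this section we state two consequences of Theorems 8 and 10. Both use the chain

$$X_i=\{v_1,\dots,v_i\}\qquad(i=1,\dots,n),\tag{4}$$

for which $H=\log((n-1)!)$ and $N=2^{n-1}$.

### 3.1 Economic Lot-Sizing

Regard $x(v_i)$ as the production and $\Delta d(X_i)$ as the demand in period $i$. Then $(\mathbf P)$ with cost (1) is the uncapacitated lot-sizing problem with zero holding costs. Requiring zero final inventory does not change the optimal value, since $x^\sigma(V)=D$.

By Theorem 8, the $\mathrm O(n\log n)$ algorithms of [1, 5, 13] are optimal among randomized algebraic computation trees. This holds for every fixed sequence of positive demands.

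### 3.2 Source Location in Undirected Flow Networks

The source location problem with demand $k$ asks for a cheapest supply $x\ge0$ such that $\kappa(X)+x(X)\ge k$ for every nonempty vertex set $X$, where $\kappa$ is the cut capacity [12, Section 3.1].

Given demands on (4), take a path $v_1,\dots,v_{n+1}$, put $k=2D$, and give the edge $v_iv_{i+1}$ capacity $k-d(X_i)$. Let supply at $v_{n+1}$ be free. All sets containing $v_{n+1}$ can then be satisfied at no cost. Any other set either cuts at least two edges, and so has capacity at least $k$, or equals some $X_i$ and imposes $x(X_i)\ge d(X_i)$.

Hence source location on a path with $n+1\ge3$ vertices already requires $\Omega(n\log n)$ algebraic steps for fixed-cost linear costs, and $2^{n-1}$ deterministic oracle calls for general costs.

## 4 The Linear Cost Case

In this section $F=F_3$. We first give the algorithm. We then show that testing the optimality of a suitable $x^\sigma$ amounts to testing membership in a product of polygons, and we bound the complexity of that test from below.

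### 4.1 An Algorithm Based on Short Lower Envelopes

For $Y\in\mathcal F$, let $\alpha(Y)$ be the optimal value of the problem restricted to the elements of $Y$ and the sets contained in $Y$. Put

$$s(Y)=\sum_{Z\in\mathcal S(Y)}\alpha(Z),\qquad t_Y=-\sum_{X\in\mathcal F:X\supsetneq Y}\Delta d(X).$$

The numbers $t_Y$ increase toward the roots, and $t_Z=t_Y-\Delta d(Y)$ for each child $Z$ of $Y$. For $v\in Y$, define a line with *label* $v$ by

$$
\ell_{v,Y}(t)=\begin{cases}a_v\,(t-t_Y+\Delta d(Y))+b_v+s(Y)&(v\in\Delta Y),\\ \ell_{v,Z}(t)-\alpha(Z)+s(Y)&(v\in Z\in\mathcal S(Y)).\end{cases}\tag{5}
$$

**Lemma 2** *The following hold for each $Y\in\mathcal F$.*

(i) *$\alpha(Y)=\min_{v\in Y}\ell_{v,Y}(t_Y)$.*

(ii) *Let $u\in Z\in\mathcal S(Y)$ satisfy $\ell_{u,Z}(t_Z)=\alpha(Z)$. If $v\in Y$ and $\ell_{v,Y}(t_Y)\le\ell_{u,Y}(t_Y)$, then $\ell_{v,Y}(t)\le\ell_{u,Y}(t)$ for all $t\ge t_Y$.*

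**Proof.** Expanding (5) gives

$$\ell_{v,Y}(t_Y)=b_v+a_v\sum_{X\in\mathcal F:\,v\in X\subseteq Y}\Delta d(X)+\sum_Z\alpha(Z),$$

where $Z$ ranges over the maximal members of $\mathcal F$ inside $Y\setminus\{v\}$. This is the least cost of a selection on $Y$ in which $v$ is the winner of $Y$. Thus (i) follows from Lemma 1.

By (i), (5) and $b_v\ge0$, every line $\ell_{v,Y}$ has value at least $s(Y)$ at $t_Y-\Delta d(Y)$, and equality holds for $u$. The affine function $\ell_{v,Y}-\ell_{u,Y}$ is thus nonnegative at $t_Y-\Delta d(Y)$ and nonpositive at $t_Y$. This proves (ii). □

Call a list of lines *reduced* if the slopes strictly decrease and each interior line passes strictly below the crossing point of its two neighbors. Equivalently, the lines appear in the listed order on their lower envelope. A sublist of a reduced list is reduced.

For each $Y$, the algorithm keeps some of the lines $\ell_{v,Y}$. One of them, the *leader*, is stored separately, and the others form a reduced list $L_Y$. The invariants are as follows.

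- (a) The leader has value $\alpha(Y)$ at $t_Y$.
- (b) For each $X\in\mathcal F$ with $X\supseteq Y$, some kept line attains $\min_{v\in Y}\ell_{v,Y}(t_X)$.
- (c) $|L_Y|\le2h(Y)$.

**Algorithm SHORT-ENVELOPE**

**Input:** A system $(\mathcal F,d)$ satisfying (3), and coefficients $a_v,b_v$ $(v\in V)$.

**Output:** An optimal solution $x^*$.

**Step 0.** Compute all $h(Y)$ and $t_Y$.

**Step 1.** (Compute the leaders) Process the sets $Y$ from the leaves upward. If $Y=\{v\}$, let $\ell_{v,Y}$ be the leader and let $L_Y$ be empty. Otherwise do the following.

- **(1-I)** For each child $Z$, add $s(Y)-\alpha(Z)$ to its leader and to the lines of $L_Z$. For each $v\in\Delta Y$, create a list consisting of $\ell_{v,Y}$.
- **(1-II)** Starting with $L_Y$ empty, merge these lists into $L_Y$ one at a time. After each merge, delete lines until $L_Y$ is reduced, preserving its lower envelope. If then $|L_Y|>2h(Y)$, *thin* the list: retain one lowest line at each of the $h(Y)$ points $t_X$ $(X\supseteq Y)$ and delete the rest.
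- **(1-III)** While $L_Y$ has a second line whose value at $t_Y$ is at most that of the first, delete the first line.
- **(1-IV)** Among the first line of $L_Y$, if any, and the leaders of the children, make a lowest one at $t_Y$ the leader of $Y$. Delete it from $L_Y$ if it came from there. Discard the other leaders of the children.

**Step 2.** (Compute a solution) Set $x^*:=\mathbf 0$, and process the sets from the roots downward. When $Y$ is unmarked, let $v$ be the label of its leader, mark all $X\in\mathcal F$ with $v\in X\subseteq Y$, and set $x^*(v)$ to the sum of their $\Delta d(X)$.

**Step 3.** Output $x^*$. □

We store each list in a level-linked $(2,4)$-tree ordered by slope, with ties broken by label. Starting from empty trees, this structure supports insertion at a known position and deletion of a known item in $\mathrm O(1)$ amortized time. A search from a known item to a position $g$ places away takes $\mathrm O(\log(2+g))$ time [9]. Each list carries one common additive offset for its intercepts, so a list is shifted in constant time.

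**Theorem 3** *Under* (3), *Algorithm* SHORT-ENVELOPE *minimizes $F_3$ in $\mathrm O(n+H)$ time.*

**Proof.** We verify the invariants by induction. Reduction and thinning preserve the minimum of the list at every $t_X$ with $X\supseteq Y$. A line deleted in (1-III) is steeper than its successor, so it is not needed for $t\ge t_Y$. Since the list is reduced, its first line after (1-III) is lowest in the list at $t_Y$. Lemma 2(i) now gives (a).

By Lemma 2(ii), no discarded leader lies below the new leader for $t\ge t_Y$, which gives (b). Thinning gives (c). By (a) and the expansion in the proof of Lemma 2, Step 2 constructs an optimal solution.

We turn to the running time. To merge lists of lengths $1\le r\le r'$, insert the lines of the shorter list into the longer one in order of slope, adjusting their intercepts to its offset. The first search starts at the head, and each later search starts at the previous insertion. The search distances sum to at most $r+r'$. By concavity of the logarithm, this takes

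$$\mathrm O\bigl(r\log(1+r'/r)\bigr)\tag{6}$$

amortized time.

To make the result reduced, first keep only a lowest line of each parallel pair. Then test the inserted lines and their neighbors, and retest the two neighbors of each deleted line. This takes $\mathrm O(r)$ time plus $\mathrm O(1)$ per deletion.

Thinning is a simultaneous scan of the list and the ancestors of $Y$. It takes $\mathrm O(|L_Y|)$ time and deletes more than half of the list. Each element creates one line, and a deleted line never returns to a list, so there are at most $n$ deletions. Thus all work other than (6) takes $\mathrm O(n)$ time.

To sum (6), consider the potential

$$\Phi=\sum_{\text{lists }L}\ \sum_{v\text{ a label in }L}\log\frac{6h(v)}{|L|}.$$

While $Y$ is processed, each list involved has length at most $2h(Y)+2(h(Y)+1)\le6h(Y)$, and its labels satisfy $h(v)\ge h(Y)$. Hence $\Phi\ge0$ at all times. The potential starts at zero and changes as follows.

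- Creating the list of $v$ raises it by $\log(6h(v))$. This happens only if $\{v\}\notin\mathcal F$.
- A deletion from a list of length $j\ge2$ raises it by at most $(j-1)\log\frac{j}{j-1}\le\log e$. A deletion from a list of length one does not raise it.
- A merge, before the ensuing deletions, lowers it by at least $r\log(1+r'/r)$.

The terms (6) therefore sum to $\mathrm O(n+H)$. □

If $F_3$ is given by an oracle, its coefficients can first be recovered from the $2n$ values $F_3(e_v)$ and $F_3(2e_v)$.

### 4.2 Structural Properties of Hard Instances

Fix a selection $\sigma$. Define the *price* of each set, from the roots downward, by

$$p(Y)=\begin{cases}p(X)&\text{if }Y\text{ is a child of }X\text{ and }\sigma(X)=Y,\\ h(Y)&\text{otherwise.}\end{cases}$$

Sets with the same winner have the same price. Since $p(X)\le h(X)$, a child that is not chosen has a strictly higher price than its parent.

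Let $Q$ be the set of elements that are not the winner of any set. We fix the coefficients of all other elements by

$$a_u=p(Y),\qquad b_u=0\qquad(u=\omega_\sigma(Y)),\tag{7}$$

and leave the coefficients of $Q$ variable. The cost of $x^\sigma$ is then the constant $C=\sum_{Y\in\mathcal F}p(Y)\Delta d(Y)$. For $v\in V$, define

$$\varphi_v(a)=\sum_{Y\in\mathcal F:\,v\in Y}\Delta d(Y)\max\{p(Y)-a,0\}.$$

The condition in the next lemma is the usual dual constraint of facility location.

**Lemma 4** *Under* (7), *the optimal value equals $C$ if $b_v\ge\varphi_v(a_v)$ for all $v\in Q$, and is less than $C$ otherwise.*

**Proof.** A winner $u$ is the winner of the smallest set containing it, and prices do not increase upward. Thus $\varphi_u(a_u)=0=b_u$.

Suppose that the inequalities hold on $Q$, and hence on $V$. Take any selection $\pi$. An element $v$ with $x^\pi(v)>0$ contributes

$$b_v+\sum_{Y:\,\omega_\pi(Y)=v}a_v\Delta d(Y)\ \ge\sum_{Y:\,\omega_\pi(Y)=v}p(Y)\Delta d(Y)$$

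to the cost. Summing gives $F_3(x^\pi)\ge C$, so the optimal value is $C$ by Lemma 1.

Suppose instead that $b_v<\varphi_v(a_v)$ for some $v\in Q$. For every $Y\ni v$ with $p(Y)>a_v$, move the amount $\Delta d(Y)$ from $\omega_\sigma(Y)$ to $v$. The resulting vector is feasible and costs $C-\varphi_v(a_v)+b_v<C$. □

Let $k_v$ be the number of distinct prices among the sets containing $v$. These prices, together with $0$, delimit $k_v$ bounded open intervals. On each of them $\varphi_v$ is positive and affine, and by (3) the slopes are distinct. We now choose $\sigma$ so that there are many such pieces.

**Lemma 5** *There is a selection with $\sum_{v\in Q}\log k_v\ge H/8$.*

**Proof.** Let each set choose a part uniformly and independently. Fix $v$ with $\{v\}\notin\mathcal F$, and let $Y_1\subsetneq\dots\subsetneq Y_h$ be the sets containing it, where $h=h(v)$. Each has at least two parts.

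We have $v\in Q$ exactly when $\sigma(Y_1)\ne v$, which has probability at least $1/2$. Moreover,

$$k_v=1+|\{i\ge2\mid\sigma(Y_i)\ne Y_{i-1}\}|$$

is independent of that event. It counts $h-1$ independent events, each of probability at least $1/2$. Hence $k_v\ge(h+1)/2\ge\sqrt h$ with probability at least $1/2$. The expected contribution of $v$ is thus at least $\frac18\log h(v)$, and the lemma follows by summing over $v$. □

### 4.3 The Lower Bound for the Time Complexity

We use two classical facts.

- **The Baur–Strassen theorem** [2]. If a polynomial is computed from variables and constants by $L\ge1$ operations $+,-,\times$, then it and all its first partial derivatives are computed by $\mathrm O(L)$ such operations.
- **Bézout's inequality.** For a polynomial system with as many equations as unknowns, the number of solutions with nonsingular Jacobian is at most the product of the degrees.

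Order the exponent vectors in $\mathbb Z_+^m$ lexicographically, comparing the last coordinates first. The *initial term* $c\,u^e$ of a nonzero polynomial in $u=(u_1,\dots,u_m)$ is its term with the smallest exponent. The initial term of a product is the product of the initial terms.

Given finitely many polynomials, take an integer $W\ge2$ exceeding their degrees and put

$$\varepsilon_i=\eta^{W^i}\qquad(i=1,\dots,m).\tag{8}$$

After the substitution $u_i=\varepsilon_iU_i$, the initial term carries a strictly lower power of $\eta$ than every other term.

Call a nonzero polynomial $P$ on $\mathbb R^m$ *full* at $\beta$ if the initial term of $u\mapsto P(\beta+u)$ involves all $m$ variables.

**Lemma 6** *A nonzero polynomial computed by $L\ge1$ operations $+,-,\times$ is full at no more than $2^{\mathrm O(L)}$ points.*

**Proof.** Take any finite set of points at which $P$ is full, and consider the system

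$$\varepsilon_i\frac{\partial P}{\partial b_i}(b)-P(b)=0\qquad(i=1,\dots,m).\tag{9}$$

Let $\beta$ be one of the points, with initial term $c\,u^e$. Substitute $b_i=\beta_i+\varepsilon_iU_i$ and divide by $\prod_i\varepsilon_i^{e_i}$. Then $P$ becomes a polynomial $\tilde P(U,\eta)$ with $\tilde P(U,0)=cU^e$, and (9) becomes $\partial\tilde P/\partial U_i-\tilde P=0$. At $\eta=0$ these equations read

$$cU^e\left(\frac{e_i}{U_i}-1\right)=0\qquad(i=1,\dots,m).$$

Since all $e_i\ge1$, the point $U=e$ is a solution, and the Jacobian there is diagonal and nonsingular. By the implicit function theorem, for all small $\eta>0$ the system (9) has a nonsingular solution that tends to $\beta$ as $\eta\to0$. For one sufficiently small $\eta$, the chosen points therefore give distinct nonsingular solutions of (9).

Now compute $P$ and its partial derivatives by $\mathrm O(L)$ operations. For each operation, introduce a new unknown and a defining equation of degree at most two. The equations (9) become linear in the enlarged set of unknowns. The Jacobian of the defining equations with respect to the new unknowns is triangular with unit diagonal. Hence nonsingular solutions of (9) lift to nonsingular solutions of the enlarged system. Bézout's inequality bounds their number by $2^{\mathrm O(L)}$. □

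**Lemma 7** *For $i=1,\dots,m$, let $\varphi_i:\mathbb R_+\to\mathbb R_+$. Suppose that there are $k_i\ge1$ distinct affine functions $\lambda_{ij}$ and nonempty open intervals $J_{ij}\subseteq(0,\infty)$ such that $\varphi_i=\lambda_{ij}>0$ on $J_{ij}$. If a randomized tree of height $T$ decides, for $(a,b)\in\mathbb R_+^{2m}$, whether $b_i\ge\varphi_i(a_i)$ for all $i$, then*

$$\sum_{i=1}^m\log k_i=\mathrm O(T+m).$$

**Proof.** By storing numerators and denominators separately, we eliminate divisions at the cost of a constant factor in $T$. Each branching then tests the sign of a polynomial in $(a,b)$. Let $\mathcal T$ be the finite set of nonzero polynomials tested anywhere in any of the trees.

*Choice of inputs.* Let $K=\prod_i\{1,\dots,k_i\}$. For $z\in K$ and $f\in\mathcal T$, let $f^z(a,u)$ be obtained from $f$ by substituting

$$b_i=\lambda_{iz_i}(a_i)+u_i\qquad(i=1,\dots,m).$$

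This is a nonzero polynomial. Viewed as a polynomial in $u$, it has an initial term $c_{f,z}(a)\,u^{e(f,z)}$, where $c_{f,z}$ is a nonzero polynomial in $a$. Choose $a^z$ in the open box $\prod_iJ_{iz_i}$ so that $c_{f,z}(a^z)\ne0$ for all $f\in\mathcal T$.

Using (8), let $y^{z,0}$ be the input given by $a=a^z$ and $u=(\varepsilon_1,\dots,\varepsilon_m)$. Let $y^{z,i}$ be the same input with $\varepsilon_i$ replaced by $-\varepsilon_i$. Fix $\eta>0$ so small that all these inputs are nonnegative, and that the sign of each $f\in\mathcal T$ at each of them is the sign of the corresponding initial term. Then $y^{z,0}$ is a yes-instance, and $y^{z,i}$ is a no-instance for $i\ge1$.

*Choice of a tree.* For a deterministic tree, let $I(z)$ be the set of $i$ such that $y^{z,0}$ and $y^{z,i}$ reach different leaves. The random tree answers both inputs correctly with probability at least $1/3$, so $\Pr[i\in I(z)]\ge1/3$. We can therefore fix one tree for which

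$$\frac1{|K|}\sum_{z\in K}\ \sum_{i\in I(z)}\log k_i\ \ge\ \frac13\sum_{i=1}^m\log k_i.\tag{10}$$

If $i\in I(z)$, then some $f\in\mathcal T$ tested on the path of $y^{z,0}$ changes sign when $\varepsilon_i$ is negated. For this $f$ the exponent $e(f,z)_i$ is odd, and in particular positive.

*Counting.* Choose $a^*\in\mathbb R^m$ such that all $c_{f,z}(a^*)$ are nonzero and, for each $i$, the numbers $\lambda_{ij}(a_i^*)$ are distinct. This requires avoiding only the zeros of finitely many nonzero polynomials. The points $\beta^z=(\lambda_{iz_i}(a^*_i))_{i=1}^m$ are then distinct.

Partition $K$ into classes according to the leaf reached by $y^{z,0}$, the set $I=I(z)$, and the entries $z_i$ for $i\notin I$. For one class, define

$$P(b)=\prod_f f(a^*,b)\ \prod_{i\notin I}\bigl(b_i-\lambda_{iz_i}(a_i^*)\bigr),$$

where $f$ ranges over the nonzero polynomials tested on the path to the leaf. This polynomial depends only on the class and is computed by $\mathrm O(T+m)$ operations.

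For each $z$ in the class, $f(a^*,\beta^z+u)=f^z(a^*,u)$ has initial exponent $e(f,z)$. Thus the initial term of $P(\beta^z+u)$ contains $u_i$ for $i\in I$ because of the first product, and for $i\notin I$ because of the second. So $P$ is full at $\beta^z$. By Lemma 6, each class has at most $B=2^{\mathrm O(T+m)}$ members.

There are at most $3^T$ leaves and $2^m$ sets $I$. For each leaf and each $I$, there are at most $\prod_{i\notin I}k_i$ classes. Consequently,

$$\frac1{|K|}\sum_{z\in K}\ \prod_{i\in I(z)}k_i=\sum_{z\in K}\ \prod_{i\notin I(z)}\frac1{k_i}\ \le\ 3^T2^mB.$$

By Jensen's inequality, the left side of (10) is at most $\log(3^T2^mB)=\mathrm O(T+m)$. □

Combining these lemmas, we obtain the main result.

**Theorem 8** *For every $(\mathcal F,d)$ satisfying* (3), *every randomized algebraic computation tree that finds an optimal solution of $(\mathbf P)$ with cost $F_3$ has height $\Omega(n+H)$. Hence the deterministic and randomized complexities are both $\Theta(n+H)$, and their maximum over systems on $n$ elements is $\Theta(n\log n)$.*

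**Proof.** Let the height be $T$. Since $n$ numbers must be output, $T\ge n$. We may therefore assume $H>0$.

Take the selection of Lemma 5 and fix the coefficients (7). Append $\mathrm O(n)$ steps that evaluate $F_3$ at the output and compare the value with $C$. By Lemma 4, the resulting randomized tree decides whether $b_v\ge\varphi_v(a_v)$ for all $v\in Q$. Lemma 7 gives

$$H/8\le\sum_{v\in Q}\log k_v=\mathrm O(T+n)=\mathrm O(T).$$

The upper bound is Theorem 3. Finally, $H\le n\log n$ always holds, and the chain (4) has $H=\log((n-1)!)$. □

## 5 The General Cost Case

By Lemma 1, evaluating $F$ at all $N$ vectors $x^\sigma$ solves $(\mathbf P)$. In this section we show that this enumeration is optimal when $F$ is given by an oracle, and we give a conditional counterpart for functional forms.

### 5.1 The Exact Bound When $F$ is Given by an Oracle

Assume $N\ge2$. We construct costs that hide one number for each selection, in such a way that an oracle call reveals at most one of these numbers.

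Identify a part that is an element with the corresponding singleton. For a part $P$ of $X$ and a selection $\sigma$, define monotone affine functions

$$g_{X,P}(x)=\frac1{\Delta d(X)}\Bigl(x(X\setminus P)-\sum_{Z\in\mathcal S(X),\,Z\ne P}d(Z)\Bigr),\qquad g_\sigma=\sum_{X\in\mathcal F}g_{X,\sigma(X)}.$$

On $\mathbb R_+^V$ we have $g_\sigma\ge-\gamma$, where

$$\gamma=\sum_{X\in\mathcal F}\frac{d(X)-\Delta d(X)}{\Delta d(X)}.\tag{11}$$

**Lemma 9** *We have $g_\sigma(x^\sigma)=0$. Every feasible $x$ satisfies $g_\sigma(x)\ge0$, and $g_\sigma(x)+g_\pi(x)\ge1$ for $\sigma\ne\pi$.*

**Proof.** The sets whose winner under $\sigma$ lies in $X\setminus\sigma(X)$ are exactly those contained in the children of $X$ other than $\sigma(X)$. Hence $g_{X,\sigma(X)}(x^\sigma)=0$. For feasible $x$, the constraints of the children give $g_{X,P}(x)\ge0$.

If $P$ and $P'$ are distinct parts of $X$, then

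$$x(X\setminus P)+x(X\setminus P')=x(X)+x(X\setminus(P\cup P'))\ge d(X)+\sum_{Z\in\mathcal S(X),\,Z\ne P,P'}d(Z).$$

This gives $g_{X,P}(x)+g_{X,P'}(x)\ge1$. Apply it to a set at which $\sigma$ and $\pi$ differ. □

For a vector $\theta=(\theta_\sigma)$ with entries in $[0,1/2]$, define

$$
G_\theta(x)=\min\Bigl\{\min_{\sigma\ne\pi}\frac{g_\sigma(x)+g_\pi(x)}2,\ \min_\sigma\bigl(g_\sigma(x)+\theta_\sigma\bigr)\Bigr\},
$$

$$
F_\theta(x)=\min\bigl\{\gamma+G_\theta(x),\ (\gamma+1)\,x(V)/D\bigr\}.
$$

The function $F_\theta$ is a minimum of monotone affine functions that are nonnegative on $\mathbb R_+^V$, and $F_\theta(\mathbf 0)=0$. It is thus an admissible cost.

For each $x\in\mathbb R_+^V$, fix a selection $\sigma_x$ minimizing $g_\sigma(x)$. This choice does not depend on $\theta$. For $\pi\ne\sigma_x$ we have

$$g_\pi(x)+\theta_\pi\ge\tfrac12\bigl(g_{\sigma_x}(x)+g_\pi(x)\bigr).$$

Therefore $F_\theta(x)$ depends on $\theta$ only through the single entry $\theta_{\sigma_x}$, whether or not $x$ is feasible. Together with Lemma 9, this also gives

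$$F_\theta(x)\ge\gamma+\theta_{\sigma_x}\quad(x\text{ feasible}),\qquad F_\theta(x^\sigma)\le\gamma+\theta_\sigma.\tag{12}$$

A feasible solution is *$\rho$-approximate* if its cost is at most $\rho$ times the optimal value.

**Theorem 10** *Let $(\mathcal F,d)$ satisfy* (3) *and $N\ge2$. Let $\rho\ge1$ satisfy $(\rho^2-1)\gamma<1/2$, which always permits $\rho=1$. Then exactly $N$ oracle calls are necessary and sufficient for a deterministic algorithm to find a $\rho$-approximate solution. A randomized algorithm that succeeds with probability at least $\delta$ needs at least $\delta N-1$ calls in the worst case.*

**Proof.** Sufficiency follows from Lemma 1. By the assumption on $\rho$, there is $\mu\in(0,1/2)$ with

$$\rho\gamma<\gamma+\mu,\qquad\rho(\gamma+\mu)<\gamma+\tfrac12.$$

Run a deterministic algorithm on $F_\theta$ with all entries of $\theta$ equal to $\mu$. Suppose that it outputs a feasible $y$ after fewer than $N$ calls. Some selection $\pi$ differs from $\sigma_x$ for every queried $x$, so changing $\theta_\pi$ does not change the run.

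- If $\pi\ne\sigma_y$, set $\theta_\pi=0$. By (12), $y$ costs at least $\gamma+\mu$, while the optimal value is at most $\gamma$.
- If $\pi=\sigma_y$, set $\theta_\pi=1/2$. Now $y$ costs at least $\gamma+1/2$, while the optimal value is at most $\gamma+\mu$ because $N\ge2$.

In both cases $y$ is not $\rho$-approximate.

For the randomized bound, choose $\pi$ uniformly, set $\theta_\pi=0$, and set the other entries to $\mu$. Fix the random choices of an algorithm that makes at most $k$ calls, and consider its run with all entries equal to $\mu$. The algorithm can succeed only if $\pi=\sigma_x$ for a query or the output $x$ of that run. This has probability at most $(k+1)/N$. □

**Corollary 11** *Let $\rho\ge1$ be arbitrary. Every laminar family covering $V$ with $N\ge2$ has integer demands for which deterministic $\rho$-approximation takes exactly $N$ oracle calls. For $n\ge2$, the worst case over all systems is exactly $2^{n-1}$ calls.*

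**Proof.** Put $R=\lceil5n^2\rho^2\rceil$ and $d(X)=R^{\,n-h(X)}$. The children of $X$ have total demand at most $n\,d(X)/R$. Hence (3) holds and $\gamma\le2n\cdot n/(R-n)\le1/(2\rho^2)$, so Theorem 10 applies.

The sum $\sum_X(\deg(X)-1)$ equals $n$ minus the number of maximal sets. Since $j\le2^{j-1}$ for every positive integer $j$, we get $N\le2^{n-1}$. The chain (4) attains this bound. □

The demands in Corollary 11 must in general grow with $\rho$. To see this, let $d$ be integral. Choose one element from each minimal set, and put $D$ on each chosen element and $0$ elsewhere. This gives at most $3^{n/3}$ vectors, all feasible. For every $\sigma$, one of them is at most $Dx^\sigma$, and $F(Dx^\sigma)\le DF(x^\sigma)$ by concavity. Thus ratio $D$ is attainable with $3^{n/3}$ calls. When $3$ divides $n$, this number is best possible, by Theorem 10 applied to disjoint triples, for which $\gamma=0$.

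### 5.2 A Conditional Bound When $F$ is Given in a Functional Form

SETH (see [10]) implies that, for each $\varepsilon\in(0,1)$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $(2-\varepsilon)^n$ times a polynomial in the input length. The reduction in [12, Section 6.2] uses two elements for each variable. We modify it so that one suffices.

Take a formula with variables $y_2,\dots,y_n$ and $M\ge1$ nonempty clauses. Use the chain (4) with $d(X_i)=R^i$, where $R=2\lceil\rho\rceil M+2$. Associate linear forms with the literals by

$$\psi_{y_i}(x)=\frac{x(v_i)}{R^{i-1}},\qquad\psi_{\bar y_i}(x)=\frac{x(X_{i-1})}{R^{i-1}},$$

and let

$$F(x)=\sum_{\text{clauses }c}\ \min_{l\in c}\psi_l(x).$$

This instance has polynomial size.

**Theorem 12** *Assume* SETH, *and fix $\rho\ge1$ and $\varepsilon\in(0,1)$. No deterministic algorithm finds a $\rho$-approximate solution of $(\mathbf P)$ in time $(2-\varepsilon)^n$ times a polynomial in the input length. This holds even if $\mathcal F$ is a chain and $F$ is an explicit sum of minima of linear forms with nonnegative coefficients.*

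**Proof.** Given a satisfying assignment, let $X_i$ choose $X_{i-1}$ if $y_i$ is true, and $v_i$ otherwise. For this selection $\sigma$, we have $x^\sigma(v_i)=0$ in the first case and $x^\sigma(X_{i-1})=R^{i-1}$ in the second. Every true literal $l$ thus has $\psi_l(x^\sigma)\le1$. Hence the optimal value is at most $M$, and a $\rho$-approximate solution costs less than $R/2$.

Conversely, let $x$ be feasible with $F(x)<R/2$. Each clause contains a literal $l$ with $\psi_l(x)<R/2$. No two such literals are complementary, because

$$\psi_{y_i}(x)+\psi_{\bar y_i}(x)=x(X_i)/R^{i-1}\ge R.$$

Making them all true satisfies the formula. The cost of a $\rho$-approximate solution therefore decides satisfiability. □

## 6 Concluding Remarks

We have determined, for every laminar covering system without redundant constraints, the algebraic complexity of minimizing a fixed-cost linear function and the oracle complexity of minimizing a general monotone concave function. For exact minimization, both answers depend on the family alone and not on the demands. In the worst case, the $\mathrm O(n\log^2n)$ bound of [12] can be improved by exactly one logarithmic factor in this model, and its lower bound $2^{n/2}$ can be raised to exactly $2^{n-1}$.

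Theorem 8 concerns real coefficients that are accessed by arithmetic operations and comparisons. It does not exclude faster algorithms that use the binary representation of integer coefficients.
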